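# Eventual Acceptance and Chaotic Rejection of a Step Size Estimate in Linearly Constrained Programming

Claude

*Autonomous unpublished manuscript*

The algorithm of Bazaraa and Goode rejects its quadratic estimate of the step size whenever that estimate is at least one. They proved that rejections eventually cease if a parameter $z$ is small. We treat general $z$, with a small curvature tolerance, near a strictly complementary solution of a smooth problem whose reduced Hessian is positive definite with simple eigenvalues. The objective is either quadratic or subject to one generic condition on its third derivatives. For all but finitely many $z$, a necessary and sufficient spectral condition is given for rejections to cease from almost every nearby starting point on the active manifold. If the condition fails and $z$ is below the midpoint of the spectrum, rejections recur forever on an open set of starting points. For almost all of these points, they follow an aperiodic orbit of a tent map. This occurs already for a quadratic in three variables and for a cubic in two.

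## 1. INTRODUCTION

We study the step size rule in the algorithm of Bazaraa and Goode [2] for the problem

$$P:\ \text{minimize } f(x)\quad\text{subject to } Ax\le b,$$

where the rows of $A$ are $a_j^t$. The algorithm projects $-\nabla f/z$ onto a polyhedral cone, with $z>0$ a parameter. Along this direction it computes the estimate $\lambda_i$ of Mukai [8] and tries the step $\min\{1,\lambda_i\}$. We call the estimate *accepted* if $\lambda_i<1$, and *rejected* otherwise.

By Theorem 4.3 of [2], the estimate is eventually accepted if the iterates converge to a point satisfying a second order condition with constant $\gamma$, and if $z<\gamma/4$. But $z$ must be chosen without knowing $\gamma$. For which $z$ is the estimate eventually accepted, and what happens for the other values?

For quadratic $f$, the rule is exact line search on a bounded interval, known as the limited minimization rule [3]. Without the bound, its behavior is classical. Akaike [1] and Forsythe [6] showed that the normalized gradients approach a cycle of period two. Refinements are due to Nocedal, Sartenaer, and Zhu [9] and to Pronzato, Wynn, and Zhigljavsky [10]. Colbrook, Stepaniants, and Townsend [5] recently settled Forsythe's conjecture on the multistep version. Chaotic behavior has been observed for other step rules; see van den Doel and Ascher [11]. We know of no earlier analysis of when the bound becomes inactive.

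Our hypotheses, (A1)–(A3) below, are stronger than those of [2]. They include smoothness, strict complementarity, and simple eigenvalues $0<\mu_1<\dots<\mu_m$ of the reduced Hessian. Put $\bar z=(\mu_1+\mu_m)/2$. For $\mu_1<z<\bar z$, two explicit numbers $\theta_-$ and $\theta_+$ are defined in (4.2). Suppose that $f$ is quadratic or satisfies a generic third order condition, and exclude finitely many $z$. We prove that the estimate is eventually accepted from almost every nearby point of the active manifold if and only if

$$z<\mu_1,\qquad\text{or}\qquad \mu_1<z<\bar z\ \text{ and }\ \theta_-<\max\{\tfrac12,\theta_+\}.\tag{1.1}$$

When $z<\bar z$ and (1.1) fails, the rejections are governed, on an open set of starting points, by a tent map of slope $1/\theta_-$.

The mechanism is as follows. The bound confines the zigzag to an interval of angles and reflects it at the end of that interval. Decaying terms may push it back toward the end, which gives a recursion $y_{k+1}\approx|y_k|-\Gamma\theta^k$. A recursion of this form also describes greedy approximation by signed sums [4]. For $\theta>\frac12$ it drives a whole interval of initial values to zero.

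Section 2 reduces the algorithm to a local iteration, and Section 3 finds its limiting directions. Section 4 proves that (1.1) is sufficient. Section 5 describes the chaotic case and completes the classification.

## 2. THE ALGORITHM NEAR A SOLUTION

The algorithm of [2] has positive parameters $c,z,\delta,\varepsilon$. It starts from a feasible $x_0$ with $\delta_0=\delta$.

*Step 1.* Put $I(x_i)=\{j:a_j^tx_i\ge b_j-c\}$. Project $-\nabla f(x_i)/z$ onto $\{w:a_j^tw\le0,\ j\in I(x_i)\}$ to get $w_i$. Stop if $w_i=0$.

*Step 2.* Put $d_i=\beta_iw_i$, with $\beta_i\le1$ as large as feasibility of $x_i+d_i$ permits.

*Step 3.* Put
$$\kappa_i=\frac{f(x_i+\varepsilon d_i)+f(x_i-\varepsilon d_i)-2f(x_i)}{\varepsilon^2\|d_i\|^2}.$$
If $\kappa_i\ge\delta_i$, put $\lambda_i=-\nabla f(x_i)^td_i/(\kappa_i\|d_i\|^2)$ and $\delta_{i+1}=\delta_i$. If not, put $\lambda_i=1$ and $\delta_{i+1}=\delta_i/2$.

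*Step 4.* Starting from $\alpha=\min\{1,\lambda_i\}$, halve $\alpha$ until $f(x_i+\alpha d_i)-f(x_i)\le\frac13\alpha\nabla f(x_i)^td_i$. Put $x_{i+1}=x_i+\alpha d_i$.

Throughout, $x^*$ is a feasible point with the following properties.

**(A1)** $f$ is $C^\infty$ near $x^*$, and $a_j^tx^*\ne b_j-c$ for all $j$. Moreover, $\nabla f(x^*)+\sum_{j\in I(x^*)}\pi_ja_j=0$ with all $\pi_j>0$.

**(A2)** The space $L=\{d:a_j^td=0,\ j\in I(x^*)\}$ has dimension $m\ge2$. The restriction $H$ of the Hessian at $x^*$ to $L$ has eigenvalues $0<\mu_1<\dots<\mu_m$, with orthonormal eigenvectors $e_1,\dots,e_m$.

**(A3)** $\delta<\mu_1$, and $z\ne(\mu_p+\mu_q)/2$ for $1\le p\le q\le m$.

Some remarks will fix the setting.

1. The constant $\gamma$ of [2] may be any positive number below $\mu_1$.

2. We start in the active manifold $M=x^*+L$. The terms "open," "null," and "almost every" refer to $M$, and "quadratic" means quadratic on $M$ near $x^*$. The proof of Lemma 2.1 shows that any sequence converging to $x^*$ eventually lies in $M$ and passes the test in Step 3, whatever $\delta$ is.

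3. We write $g=g(x)$ for the component of $\nabla f(x)$ in $L$, and $H(x)$ for the reduced Hessian at $x$. We put $h=\|g\|$, $u=g/h$, and $\rho(u)=u^tHu$. The vector $g$ is a smooth coordinate on $M$ near $x^*$.

**Lemma 2.1.** *There are arbitrarily small neighborhoods $\Omega$ of $x^*$ in $M$ such that, for $x_0\in\Omega$, the iterates stay in $\Omega$, $\sum h_i<\infty$, and*
$$\lambda_i=z/\kappa_i,\qquad x_{i+1}=x_i-g_i/s_i,\qquad s_i=\max\{z,\kappa_i\}.\tag{2.1}$$

*Proof.* Near $x^*$ we have $I(x)=I(x^*)$. The cone generated by the $a_j$, $j\in I(x^*)$, spans $L^\perp$ and has $-\nabla f(x^*)$ in its relative interior. The component of $-\nabla f(x)$ in $L^\perp$ therefore stays in this cone, so $w=-g/z$. The other constraints have slack greater than $c$, so $\beta=1$. Now
$$\kappa=\int_{-1}^1(1-|r|)\,u^tH(x+r\varepsilon d)u\,dr=u^tH(x)u+O(h^2).\tag{2.2}$$
Hence $\kappa>\delta$ and $\lambda=z/\kappa$. With $s=\max\{z,\kappa\}$ and $h$ small,
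$$f(x-g/s)-f(x)=-\frac{h^2}{s}+\frac{(\kappa+O(h))h^2}{2s^2}\le-\frac{h^2}{3s},$$
so Step 4 does no halving. Since $s$ is bounded and $h^2$ is comparable to $f(x)-f(x^*)$, the decrease is geometric. Take for $\Omega$ a small local sublevel set of $f$. ∎

Thus $g_{i+1}=G(g_i,s_i)$, where $G(g,s)=(I-H/s)g+O(h^2)$ is smooth. By (2.2), $\kappa=\rho(u)+O(h)$ is a smooth function of $(h,u)$ up to $h=0$.

**Lemma 2.2.** *If $\Omega$ is small, the starting points whose iterates meet a given null set form a null set.*

*Proof.* It suffices to show that the Jacobians of $g\mapsto G(g,z)$ and $g\mapsto G(g,\kappa)$ vanish only on null sets. The first equals $\det(I-H/z)\neq0$ at $g=0$.

For the second, $\partial G/\partial s$ and $\nabla_g\kappa$ are $h$ and $h^{-1}$ times smooth functions of $(h,u)$. The Jacobian is therefore smooth in $(h,u)$. At $h=0$, the formula for a rank one update gives
$$\det\bigl(I-H/\rho+2\rho^{-2}Huu^t(H-\rho)\bigr)=-\det(I-H/\rho).$$
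This is a nonzero analytic function on the unit sphere. By compactness, at every point with $h$ small, some derivative of the Jacobian (possibly of order zero) is nonzero. Its zero set thus lies in countably many hypersurfaces. ∎

We fix such an $\Omega$. In particular, almost every $x_0\in\Omega$ generates an infinite sequence.

## 3. LIMITING DIRECTIONS OF THE ALGORITHM

Theorem 3.1 describes the limiting directions for almost every starting point. It rests on two lemmas. The first adapts the monotonicity argument of Akaike [1] and Forsythe [6] to the bounded step.

**Lemma 3.1.** *Each infinite sequence in $\Omega$ is of one of three types.*

(a) *$h_{i+1}/h_i\to0$ and $\limsup\lambda_i<1$.*

(b) *$u_i\to\pm e_p$ with $\mu_p<z$, so that $\lambda_i\to z/\mu_p>1$.*

(c) *For some $p<q$, the $u_i$ tend alternately to orthogonal vectors $u,u'$ in the plane of $e_p,e_q$, neither of which is an eigenvector. The $\kappa_i$ tend alternately to $s=\rho(u)$ and $s'=\rho(u')$, where $z\le s\le s'$ and $s+s'=\mu_p+\mu_q$.*

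*Proof.* Put $\rho_i=\rho(u_i)$, $\bar s_i=\max\{z,\rho_i\}$, and $\sigma_i=\|(H-\bar s_i)u_i\|$. Then
$$s_ih_{i+1}/h_i=\sigma_i+O(h_i),\qquad (H-\bar s_i)u_i=-\sigma_iu_{i+1}+O(h_i).$$
Applying the second relation twice gives
$$\begin{aligned}\sigma_i\sigma_{i+1}u_i^tu_{i+2}+O(h_i)&=u_i^t(H-\bar s_i)(H-\bar s_{i+1})u_i\\&=\sigma_i^2+(\bar s_i-\rho_i)(\bar s_{i+1}-\bar s_i).\end{aligned}\tag{3.1}$$
The last product is nonnegative, since $\bar s_i>\rho_i$ forces $\bar s_i=z\le\bar s_{i+1}$. Using $2\sigma_i\sigma_{i+1}\le\sigma_i^2+\sigma_{i+1}^2$, we get $\sigma_{i+1}^2\ge\sigma_i^2-O(h_i)$. Hence $\sigma_i$ has a limit $\sigma$.

If $\sigma=0$, the distance from $s_i$ to the spectrum tends to zero. Since $z$ is not an eigenvalue, $\liminf s_i>z$, and (a) holds.

Let $\sigma>0$. By (3.1), $u_{i+2}-u_i\to0$ and the last product tends to zero. Let $(u,u',s,s')$ be an accumulation point of $(u_i,u_{i+1},\bar s_i,\bar s_{i+1})$. Then
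$$(H-s)u=-\sigma u',\qquad (H-s')(H-s)u=\sigma^2u,\qquad (s-\rho(u))(s'-s)=0.$$
If $s>\rho(u)$, then $s=s'=z$. By (A3), $u=u'=\pm e_p$ with $\mu_p<z$.

If $s=\rho(u)$, then $u\perp u'$ and $u$ is not an eigenvector. A quadratic has at most two roots, so $u$ has exactly two nonzero components, say $p<q$. They satisfy $\sigma=(\mu_q-\mu_p)|e_p^tu|\,|e_q^tu|$. The vector $u'$ is of the same kind, and $s+s'$ is the trace of $H$ on their plane.

There are thus finitely many accumulation points. Since $u_{i+2}-u_i\to0$, both $u_{2i}$ and $u_{2i+1}$ converge. Label the limits so that $s\le s'$. ∎

We call the limits in (b) and (c) *cycles*. We next introduce coordinates near a cycle of type (c). By (A3), $s'>z$.

Put $\zeta=e_q^tg/e_p^tg$, and $\xi_j=e_j^tg/e_p^tg$ for $j\ne p,q$. A step with parameter $\tilde s$ acts by
$$\zeta\mapsto\frac{\tilde s-\mu_q}{\tilde s-\mu_p}\,\zeta+O(h),\qquad \xi_j\mapsto\frac{\tilde s-\mu_j}{\tilde s-\mu_p}\,\xi_j+O(h).\tag{3.2}$$
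Let
$$Z(\kappa)=\frac{\kappa-\mu_p}{\mu_q-\kappa},\qquad y=\log Z(\kappa)-\log Z(s),\qquad v=(h,\xi).$$
At $v=0$ we have $Z(\kappa)=\zeta^2$. Hence $(y,v)$ are smooth coordinates near $h=0$ and the direction $u$.

Let $\psi(y)=|y|$ if $s=z$, and $\psi(y)=y$ if $s>z$. Of two consecutive steps, the first has $\log Z(\tilde s)-\log Z(s)=(y+\psi(y))/2$, and the second has $\tilde s=\kappa$. At $v=0$, each step divides $\zeta^2$ by $Z(\tilde s)^2$. The two steps together therefore have the form
$$y^+=\psi(y)+E,\qquad v^+=Rv+N.\tag{3.3}$$
Here $E$ and $N$ are smooth functions of $(y,\psi(y),v)$ which vanish at $v=0$, and $N=O(\|v\|(|y|+\|v\|))$. The matrix $R$ has off-diagonal entries only in the column of $h$. Its diagonal entries are
$$r_0=\Bigl(1-\frac{\mu_p}{s}\Bigr)\Bigl(1-\frac{\mu_p}{s'}\Bigr),\qquad r_j=\frac{(\mu_j-s)(\mu_j-s')}{(\mu_p-s)(\mu_p-s')}.\tag{3.4}$$

For a cycle of type (b) the same description holds with $s=s'=z$, with $\xi_j$ defined for all $j\neq p$, and with $y$ absent. If $f$ is quadratic, $y^+$ and $\xi^+$ do not depend on $h$. In that case we omit $h$ from $v$ and $r_0$ from $R$.

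An orbit of (3.3) is written $(y_k,v_k)$, and $\Delta$ denotes the difference between two points. Suppose both points have $|y|,\|v\|\le\eta$, and let $V$ be the larger of their values of $\|v\|$. Then
$$\begin{aligned}|\Delta y^+-\Delta\psi(y)|&\le C\|\Delta v\|+CV|\Delta y|,\\ \|\Delta v^+-R\Delta v\|&\le C\eta\|\Delta v\|+CV|\Delta y|.\end{aligned}\tag{3.5}$$
Let $S(\eta,\tau)$ be the closed set of points whose orbits satisfy $|y_k|\le\eta$ and $\|v_k\|\le\eta\tau^k$ for all $k\ge0$. The next proof is the usual cone argument of stable manifold theory, with a weight on $y$.

**Lemma 3.2.** *If $0<\tau\le1$ and $\tau$ is less than the spectral radius of $R$, then $S(\eta,\tau)$ is null for small $\eta$.*

*Proof.* Split $v=v^{(1)}+v^{(2)}$ according to the eigenvalues of modulus at most $\tau$ and greater than $\tau$. Choose norms and $\tau<\tau_1<\tau_2$ so that $\|Rv^{(1)}\|\le\tau_1\|v^{(1)}\|$ and $\|Rv^{(2)}\|\ge\tau_2\|v^{(2)}\|$. For two points of $S(\eta,\tau)$, put
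$$X_k=\|\Delta v_k^{(2)}\|,\qquad X_k'=\max\{\|\Delta v_k^{(1)}\|,\ \nu\tau^k|\Delta y_k|\}.$$
By (3.5), with $e=O(\nu+\eta+\eta/\nu)$,
$$X_{k+1}\ge\tau_2X_k-e\max\{X_k,X_k'\},\qquad X'_{k+1}\le\tau_1X'_k+e\max\{X_k,X_k'\}.$$
Choose $\nu$ and then $\eta$ so that $2e<\tau_2-\tau_1$. If $X_0'=0<X_0$, induction gives $X_k\ge X_k'$ and $X_k\ge\tau_1^kX_0$. This contradicts $X_k=O(\tau^k)$. Thus $(y,v^{(1)})$ determines $v^{(2)}$ on $S(\eta,\tau)$, and Fubini's theorem applies. ∎

**Theorem 3.1.** *For almost every $x_0\in\Omega$, type* (b) *can occur only with $p=1$ and $z>\bar z$. Type* (c) *can occur only with $(p,q)=(1,m)$ and $z<\bar z$. If $z>\bar z$, type* (b) *occurs on a nonempty open set.*

*Proof.* A cycle of type (c) with $(p,q)\ne(1,m)$ has some $\mu_j\notin[\mu_p,\mu_q]$, and then $r_j>1$. A cycle of type (b) has $r_1>1$ if $p>1$, and $r_m>1$ if $p=1$ and $z<\bar z$. In each case $S(\eta,1)$ is null.

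Every sequence converging to such a cycle, or to a sufficiently close one, enters $S(\eta,1)$. Countably many of these neighborhoods cover all such cycles, so Lemma 2.2 applies. For $(p,q)=(1,m)$ we have $z\le s\le\bar z$, and $z\neq\bar z$ by (A3).

Finally, if $z>\bar z$, the cycle of type (b) with $p=1$ has $R$ of spectral radius less than one. It therefore attracts an open set. ∎

## 4. ALMOST EVERYWHERE ACCEPTANCE OF THE ESTIMATE

Let $\mu_1<z<\bar z$ and $z'=\mu_1+\mu_m-z$. By Theorem 3.1, almost every sequence has $\limsup\lambda_i<1$ unless it converges to a cycle with $(p,q)=(1,m)$ and $s=z$. We call these cycles *critical*. There are four, corresponding to the signs of the two components of $u$. For each of them, $\sigma^2=(z-\mu_1)(\mu_m-z)$ and
$$r_0=1-\frac{\mu_1\mu_m}{zz'},\qquad r_j=\frac{(\mu_j-z)(\mu_j-z')}{\sigma^2}<1\quad(1<j<m).\tag{4.1}$$

**Definition 4.1.** Let $j$ range over $0,2,\dots,m-1$, omitting $0$ if $f$ is quadratic. Put $\theta_0=r_0$, and $\theta_j=r_j^2$ for $j\ge2$. With empty maxima equal to zero, put
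$$\theta_-=\max\{\theta_j:j=0\text{ or }\mu_j<z\},\qquad \theta_+=\max\{\theta_j:j\ge2,\ \mu_j>z\},\tag{4.2}$$
and $\theta=\max\{\theta_-,\theta_+\}$.

Note that $\theta_-<1$. Let $T$ be the third derivative of $f$ at $x^*$, and put
$$\ell(d)=T[e_1,e_1,d]+T[e_m,e_m,d].$$
This is the derivative along $d$ of the sum of the extreme eigenvalues of $H(x)$. We call $f$ *regular* if it is quadratic or if $(\ell(e_1),\ell(e_m))\ne(0,0)$.

Theorem 4.1 requires an expansion of (3.3) and a comparison of nearby orbits. Put $\chi_0=h$, $\chi_j=\xi_j^2$, and $|\chi|=\sum_j\chi_j$.

**Lemma 4.1.** *Near a critical cycle,*
$$y^+=|y|+\sum_jB_j\chi_j+O(\mathcal E),\qquad \chi_j^+=\theta_j\chi_j+O(\mathcal E),\tag{4.3}$$
*where $\mathcal E=|\chi|(|y|+|\chi|^{1/2})$ and*
$$B_0=-\frac{(\mu_m-\mu_1)\,\ell(u')}{\sigma zz'},\qquad B_j=(1-r_j)^2\,\frac{\mu_j-z}{z-\mu_1}\quad(j\ge2).$$

*Proof.* We have $h^+=h(r_0+O(|y|+\|v\|))$. Squaring the equation for $\xi_j$ in (3.3) gives the remaining formulas for $\chi^+$. At $h=0$, $E$ is a smooth function of $y$, $|y|$, and the squares $\xi_j^2$. So (4.3) holds with some constants $B_j$. We compute them at $y=0$, where both steps use $\tilde s=\kappa$. Subscripts $0,1,2$ will mark three consecutive iterates.

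First let $h=0$, and let $\xi_j$ be the only nonzero component of $\xi$. Put $Q(\rho)=(\mu_j-\rho)/(\rho-\mu_1)$ and $X=Q(\rho)\xi_j^2$. The definition of $\rho$ gives $\zeta^2=Z(\rho)(1-X)$. A step divides $\zeta^2$ by $Z(\rho)^2$ and multiplies $\xi_j^2$ by $Q(\rho)^2$. Also, $Q(z)Q(z')=r_j$. Hence, up to $O(\xi_j^4)$,
$$\log Z(\rho_i)+\log Z(\rho_{i+1})=X_{i+1}-X_i,\qquad X_{i+1}=r_jX_i\qquad(i=0,1).$$
To this order, $y^+=X_2-2X_1+X_0=(1-r_j)^2Q(z)\xi_j^2$. This gives $B_j$.

Next let $\xi=0$. Up to $O(h)$ we have $u_0=u_2=u$ and $u_1=u'$. Up to $O(h^2)$ we have $h_1=\sigma h/z$ and $h_2=\sigma h_1/z'$. By Taylor's formula and (2.2),
$$u_i^tg_{i+1}=\frac{h_i^2}{2\kappa_i^2}\,T[u_i,u_i,u_i]+O(h^3).$$
The following equalities hold up to $O(h^2)$. Division by $h_{i+1}$ gives
$$u_0^tu_1=\frac{h\,T[u,u,u]}{2z\sigma},\qquad u_1^tu_2=\frac{h\,T[u',u',u']}{2zz'}.$$
Since $(H-z)u=-\sigma u'$,
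$$\rho(u_2)-\rho(u_0)=-2\sigma u_1^t(u_2-u_0)=\frac hzT[u,u,u]-\frac{h\sigma}{zz'}T[u',u',u'].$$
Moreover, $x_2-x_0=-hu/z-h\sigma u'/(zz')$. By (2.2),
$$\begin{aligned}\kappa_2-\kappa_0&=\rho(u_2)-\rho(u_0)+T[u,u,x_2-x_0]\\&=-\frac{h\sigma}{zz'}\bigl(T[u,u,u']+T[u',u',u']\bigr).\end{aligned}$$
The bracket is $\ell(u')$, by invariance of the trace on the plane of $e_1,e_m$. Multiplying by $(\log Z)'(z)=(\mu_m-\mu_1)/\sigma^2$ gives $B_0$. ∎

Put $\omega_k=1$ if $y_k>0$, and $\omega_k=-1$ otherwise. Thus $\omega_k=-1$ exactly when the estimate is rejected at the first of the two steps. We call $(\omega_0,\dots,\omega_{k-1})$ the *pattern of length $k$*.

**Lemma 4.2.** *Let $\theta<1$ and $0<\tau<1$, and let $\eta$ be small. Two points of $S(\eta,\tau)$ with the same $v_0$ satisfy $|\Delta y_k|\le2|\Delta y_0|$ for all $k$. If their patterns of length $k$ agree, then also $|\Delta y_k|\ge\frac12|\Delta y_0|$.*

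*Proof.* The spectral radius of $R$ is less than one. Increasing $\tau$ and changing the norm, we may assume $\|R\|+C\eta\le\tau$. As long as $|\Delta y_i|\le2|\Delta y_0|$, the second inequality of (3.5) gives
$$\|\Delta v_i\|\le2C\eta\,i\,\tau^{i-1}|\Delta y_0|.$$
By the first inequality, the errors $\bigl|\Delta y_{i+1}-\Delta|y_i|\bigr|$ then have sum $O(\eta)|\Delta y_0|\le\frac12|\Delta y_0|$. Finally, $\bigl|\Delta|y_i|\bigr|\le|\Delta y_i|$, with equality when the two values of $\omega_i$ agree. Both assertions follow by induction. ∎

**Theorem 4.1.** *Assume* (A1)–(A3) *and* (1.1). *Then $\limsup\lambda_i<1$ for almost every $x_0\in\Omega$.*

*Proof.* If $z<\mu_1$, use $\liminf\kappa_i\ge\mu_1$. Otherwise, by Lemma 2.2, it suffices to show that every orbit converging to a critical cycle enters one of countably many null sets. If $\theta>1$, Lemma 3.2 applies with $\tau=1$.

Suppose $\theta<\frac12$, and choose $\tau>0$ with $\theta<\tau^2<\frac12$. By (4.3), $|\chi|=o(\tau^{2k})$ along the orbit. Since $y_k\to0$ and $|y_{k+1}|-|y_k|=O(|\chi|)$, we also have $y_k=o(\tau^{2k})$. The orbit therefore enters the subset of $S(\eta,\tau)$ on which $|y_k|\le\eta\tau^{2k}$ for all $k$.

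By Lemma 4.2, this subset meets each line $v_0=\text{constant}$ in a set covered by $2^k$ sets of diameter at most $4\eta\tau^{2k}$. As $2\tau^2<1$, it is null.

In the remaining case, $\theta_-<\theta_+=\theta\le1$. Let $X_k$ be the sum of the $\chi_j$ with $\theta_j=\theta$, and $X_k'$ the sum of the others. For some $\theta'\in(0,\theta)$,
$$X_{k+1}=\theta X_k+o(X_k+X'_k),\qquad X'_{k+1}\le\theta'X'_k+o(X_k+X_k').$$
If $X_k>X_k'$ for arbitrarily large $k$, this inequality persists and $X_k'/X_k\to0$. All $B_j$ with $\theta_j=\theta$ are positive, so then $y_{k+1}>|y_k|$ for all large $k$. This contradicts $y_k\to0$.

Hence $X_k\le X_k'$ for large $k$, and $\|v_k\|=o(\tau^k)$ whenever $\theta'<\tau^2<\theta$. The spectral radius of $R$ is at least $\sqrt\theta$, so Lemma 3.2 applies. ∎

## 5. CHAOTIC REJECTION OF THE ESTIMATE

For $\frac12\le\theta<1$, the tent map
$$F_\theta(Y)=(|Y|-1)/\theta$$
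sends the interval $|Y|\le1/(1-\theta)$ into itself. It is expanding and has one turning point. By Li and Yorke [7], it has a unique absolutely continuous invariant probability measure $\Phi_\theta$, and Lebesgue almost every orbit is equidistributed with respect to $\Phi_\theta$.

We need one more fact, which comes from the standard renormalization of tent maps.

**Lemma 5.1.** *For $\frac12\le\theta<1$ there is an integer $n$ such that $\theta^n<\frac12$ and $F_\theta^i(0)\ne0$ for $0<i<n$.*

*Proof.* If $\theta^2<\frac12$, take $n=2$. Otherwise, the interval $|Y|\le1/(1+\theta)$ is sent by $F_\theta$ into the negative numbers, and by $F_\theta^2$ into itself. On this interval, the substitution $Y=-(1-\theta)Y'$ turns $F_\theta^2$ into $F_{\theta^2}$. So twice an integer that works for $\theta^2$ works for $\theta$. Finitely many squarings lead to the first case. ∎

**Theorem 5.1.** *Assume* (A1)–(A3). *Let $f$ be regular, $\mu_1<z<\bar z$, $\theta_->\frac12$, and $\theta_-\ge\theta_+$, so that $\theta=\theta_-$. There is a nonempty open set $U\subset\Omega$ with the following properties.*

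(i) *For every $x_0\in U$, the estimate is accepted at all odd iterations. It is rejected at infinitely many even iterations, with bounded gaps. Also, $h_{i+2}/h_i\to1-\mu_1\mu_m/(zz')$.*

(ii) *For almost every $x_0\in U$ there is a bounded sequence $Y_k$ such that, for all large $k$, $Y_{k+1}=F_\theta(Y_k)$ and the estimate is rejected at iteration $2k$ if and only if $Y_k<0$.*

(iii) *For almost every $x_0\in U$, the sequence of rejections is not eventually periodic. Its limiting frequency among all iterations is $\frac12\Phi_\theta\{Y<0\}$.*

*Proof.* Write $F=F_\theta$. There are a critical cycle and an index $j$ with $\theta_j=\theta$ and $B_j<0$. Indeed, if $\theta$ is attained at an index with $\mu_j<z$, any critical cycle will do. If it is attained at $j=0$, the four vectors $u'$ come in opposite pairs and span the plane of $e_1,e_m$. By regularity, one of them has $\ell(u')>0$. Denote the chosen $B_j$ and $\chi_j$ by $B_*$ and $\chi_*$.

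*The set $U$.* Fix $K$ with $1/\theta<K<1/(1-\theta)$, so that $F$ maps $[-K,K]$ into its interior. Fix $\tau\in(0,1)$ with $\tau^2>\theta$, and with $\tau>\theta_j/\theta$ whenever $\theta_j<\theta$. Put $\hat Y=y/(|B_*|\chi_*)$. Let $U$ consist of the points of $\Omega\setminus\{x^*\}$ in the coordinate neighborhood with
$$0<\chi_*<\eta,\qquad |\hat Y|<1,\qquad \chi_j<\nu\chi_*\ \text{ for the other indices } j.$$
As long as $|\hat Y|\le K$ and the other $\chi_j$ are at most $2\nu\chi_*$, (4.3) gives
$$\frac{\chi_*^+}{\chi_*}=\theta+O(\chi_*^{1/2}),\qquad \frac{\chi_j^+}{\chi_*^+}\le\frac{\chi_j}{\chi_*}+O(\chi_*^{1/2}),\qquad \hat Y^+=F(\hat Y)+O(\nu+\chi_*^{1/2}).$$
Take $\nu$ small, and then $\eta$ small compared with $\nu^2$. By induction these bounds hold forever, and $\chi_*\le\eta\tau^{2k}$ at time $k$. Thus the orbit converges to the cycle, and Lemma 4.2 applies to the points of $U$.

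On $(0,K]$, the difference $F(\hat Y)-\hat Y$ is at most a negative constant. So $\hat Y$ stays positive only for boundedly many consecutive $k$. At odd iterations $\kappa$ is close to $z'>z$. Together with (4.1), this proves (i).

*Reduction to the tent map.* By Fubini's theorem, it suffices to prove (ii) and (iii) on a compact segment $\Sigma\subset U$ on which only $y_0$ varies. Constants may now depend on $\Sigma$.

The first relation above shows that $\chi_*$ is comparable to $\theta^k$. By (4.3), each $\theta^{-k}\chi_j$ then converges with error $O(\tau^k)$. Hence
$$y_{k+1}=|y_k|-\Gamma\theta^k+O(\theta^k\tau^k).$$
The number $\Gamma$ depends on $y_0$, but it lies between two positive constants because $\nu$ is small. The numbers $W_k=y_k/(\Gamma\theta^k)$ are bounded and satisfy
$$W_{k+1}=F(W_k)+O(\tau^k).\tag{5.1}$$

*Counting patterns.* By Lemma 4.2 and induction, the points of $\Sigma$ with a given pattern of length $k$ form an interval on which $y_k$ is strictly monotone. Let $N_k$ be the number of these intervals. We claim that $N_k=O(\theta^{-k})$.

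Take $n$ from Lemma 5.1. Cut the intervals into at most $N_k+C\theta^{-k}/\nu'$ pieces of length at most $\nu'\theta^k$. Suppose that $\omega_{k+i}$ is not constant on a piece, where $0\le i<n$. By Lemma 4.2, $|y_{k+i}|\le2\nu'\theta^k$ on that piece, so $W_{k+i}=O(\nu')$ there.

For small fixed $\nu'$ and large $k$, (5.1) and Lemma 5.1 allow this for at most one such $i$. Therefore
$$N_{k+n}\le2\bigl(N_k+C\theta^{-k}/\nu'\bigr).$$
Since $2\theta^n<1$, the claim follows.

*Proof of* (ii). Define
$$Y_k=\sum_{i\ge0}\theta^i\,\omega_k\omega_{k+1}\cdots\omega_{k+i}.$$
Then $|Y_k|\le1/(1-\theta)$ and $Y_k=\omega_k(1+\theta Y_{k+1})$. By (5.1), $W_k$ satisfies the same recursion with error $O(\tau^k)$. Both sequences are bounded, so $|W_k-Y_k|\le C_0\tau^k$.

By Lemma 4.2, the set where $|W_k|\le2C_0\tau^k$ meets each of the $N_k$ intervals in a set of diameter $O(\theta^k\tau^k)$. Its measure is thus $O(\tau^k)$. By the Borel–Cantelli lemma, almost every point of $\Sigma$ has a $k_0$ such that
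$$|W_k|>2C_0\tau^k\qquad(k\ge k_0).\tag{5.2}$$
For these $k$, the number $Y_k$ has sign $\omega_k$, and $|W_k|\le2|Y_k|$. Hence $Y_{k+1}=F(Y_k)$.

*Proof of* (iii). Since $y_k\to0$, Lemma 4.2 shows that distinct points of $\Sigma$ have distinct sequences $(\omega_k)$. Only countably many sequences are eventually periodic.

Now fix $k_0$ and a pattern of length $k_0$. Consider two points which have this pattern and satisfy (5.2), and let $k\ge k_0$ be the first index at which their signs differ. Since the signs at $k$ are opposite,
$$|\Delta y_0|\le2|\Delta y_k|\le C\theta^k|\Delta Y_k|=C\theta^{k_0}|\Delta Y_{k_0}|.$$
On this set, $y_0$ is therefore a Lipschitz function of $Y_{k_0}$. The values of $Y_{k_0}$ with orbits that are not equidistributed form a null set, so the corresponding values of $y_0$ do too. A countable union over $k_0$ and the patterns finishes the proof. ∎

The three theorems combine into the classification announced in Section 1.

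**Theorem 5.2.** *Assume* (A1)–(A3) *and let $f$ be regular. Exclude the value of $z$ in $(\mu_1,\bar z)$, if there is one, at which $\theta_-=\frac12$. Then the estimate is eventually accepted for almost every $x_0\in\Omega$ if and only if* (1.1) *holds. If* (1.1) *fails, the estimate is rejected infinitely often on a nonempty open set of starting points.*

*Proof.* By (4.1), $\theta_-$ is nondecreasing in $z$, and strictly increasing where it is positive. So at most one value is excluded. Sufficiency is Theorem 4.1. If (1.1) fails, then either $z>\bar z$ and Theorem 3.1 applies, or the hypotheses of Theorem 5.1 hold. ∎

We close with some consequences, under the same hypotheses.

1. Let $m=2$. For quadratic $f$, the criterion is $z<\bar z$. For regular nonquadratic $f$, it is
$$z<\bar z\qquad\text{and}\qquad z(\mu_1+\mu_2-z)<2\mu_1\mu_2.$$
The second inequality is a further restriction when $\mu_2/\mu_1>3+2\sqrt2$. The resulting threshold tends to $2\mu_1$ as $\mu_2\to\infty$. Thus an arbitrarily small cubic term can lower the threshold from about $\mu_2/2$ to about $2\mu_1$.

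2. In coordinates $(p,q)$ on $M$, let $f=\frac12p^2+\frac92q^2+p^3$, with $x^*$ at the origin. The threshold is $5-\sqrt7$, whereas the bound of [2] is $\frac14$. For $z=4$, Theorem 5.1 applies with a tent map of slope $8/5$.

3. For the quadratic with $H=\operatorname{diag}(1,2,21)$ and $z=9$, we have $\theta_+=0$ and $\theta_-=(77/96)^2>\frac12$. Hence steepest descent with exact line search on $[0,1/9]$ reaches the end of that interval infinitely often and aperiodically, for almost every point of an open set.

We have not decided the case $\theta_-=\frac12\ge\theta_+$. Theorem 4.1 does not require regularity, but we have not determined whether it is sharp for irregular $f$.
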